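# Order Dependence of Responsive Belief Evolution in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how often an agent's final belief is determined by the order in which the agents update. We consider strongly connected networks of $n\ge2$ agents whose belief evolution functions are neutral, local, monotonic and responsive. The last property means that any single neighbor can break a tie. We first show that the order is irrelevant in exactly one case: majority rule on a complete network of odd size. Then, we show that on every incomplete network, every agent can be steered to either belief from at least a $c/\sqrt n$ fraction of the initial profiles. Here $c>0$ is an absolute constant, and the rate is optimal. Both results fail without responsiveness. For majority rule with the agent's own vote counted and ties allowed, recognizing order independence is coNP-complete.

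## 1 Introduction

When a group settles a question by discussion, one hopes that the result reflects what its members believed. It may instead reflect who happened to reconsider first. For instance, suppose that some engineers disagree on whether a design is safe, and each consults a few colleagues. If the doubters consult first, they may be reassured. If the others consult first, they may start to doubt.

Zhou [2013] proposed a framework for such processes, together with a list of properties expected of a rational belief evolution function. That paper shows that, for monotonic functions, some order of updates always leads to an equilibrium. It also gives a majority rule example in which two orders end with opposite beliefs.

In this paper, we ask whether this example can be avoided. Could other functions, or another network, make the outcome independent of the order? If not, could they do so for all but a negligible share of the initial profiles?

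We keep three of Zhou's properties, namely neutrality, locality and monotonicity, and add a version of May's [1952] positive responsiveness. Different agents may use different functions. On strongly connected networks, the first question then has a single solution: an odd number of agents, all listening to each other and following the majority. Our main result answers the second question. If even one connection is missing, then each agent's final belief depends on the order for an $\Omega(1/\sqrt n)$ fraction of the profiles, and this rate cannot be improved. On connected undirected networks of bounded degree that are not complete, the fraction is bounded below by a constant.

These results cover majority voting among neighbors with arbitrary positive weights. Zhou's majority rule, which also counts the agent's own vote, is covered exactly when every agent has an even number of neighbors. We show that this restriction is necessary.

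## 2 Order Dependence in Social Networks

A *social network* is a directed graph $N=\langle A,T\rangle$ with $n=|A|\ge2$ agents. The *neighbors* of $a$ are the agents she listens to, that is, $\Gamma(a)=\{b\ne a\mid(a,b)\in T\}$. The network is *complete* if $\Gamma(a)=A\setminus\{a\}$ for all $a$, and *undirected* if $T$ is symmetric.

We identify a *belief profile* with the set $P\subseteq A$ of agents who believe the statement under discussion. We write $P+a$, $P-a$ and $\overline P$ for $P\cup\{a\}$, $P\setminus\{a\}$ and $A\setminus P$.

Each agent has a *belief evolution function* $f_a:2^A\to\{0,1\}$, and $f_N$ is the collection of these functions. In an *evolution step* from $P$, some group of agents is selected, and each selected $a$ adopts the belief $f_a(P)$. An *equilibrium* is a profile that no step changes.

We say that $a$ is *undecided* at $P$ if $f_a(P-a)=0$ and $f_a(P+a)=1$, so that she would keep whichever belief she held. The collection $f_N$ is

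- **neutral** if $f_a(\overline P)=1-f_a(P)$ for all $a$ and $P$;
- **local** if each $f_a$ depends only on the beliefs of $a$ and her neighbors;
- **monotonic** if $P\subseteq Q$ implies $f_a(P)\le f_a(Q)$ for all $a$;
- **congruent** if $f_{\pi(a)}(\pi P)=f_a(P)$ for all $a$, $P$ and automorphisms $\pi$ of $N$;
- **responsive** if an undecided agent stops being undecided whenever the belief of exactly one of her neighbors is flipped.

The first four properties are from [Zhou, 2013].

**Definition 1 (Admissibility)** The collection $f_N$ is *admissible* if it is neutral, local, monotonic and responsive.

Under monotonicity, an agent who is not undecided has $f_a(P-a)=f_a(P+a)$. Hence, for admissible functions, if $a$ is undecided at $P$, then

$$
f_a(Q)=\begin{cases}1&\text{if } Q\cap\Gamma(a)\supsetneq P\cap\Gamma(a),\\ 0&\text{if } Q\cap\Gamma(a)\subsetneq P\cap\Gamma(a).\end{cases}\tag{R}
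$$

For instance, let each agent give positive weights to her neighbors, follow the heavier side, and keep her belief in a tie. These functions are admissible.

By *majority rule* we mean Zhou's version: an agent changes her belief iff more than half of $\Gamma(a)+a$ disagree with her. If $|\Gamma(a)|$ is even, this is the previous rule with equal weights. If $|\Gamma(a)|$ is odd, it is not responsive, since the agent is undecided when either side leads by one among her neighbors.

For monotonic functions, an equilibrium is reachable from every profile. One first performs changes from 0 to 1 as long as possible, and then changes from 1 to 0 as long as possible [Zhou, 2013, proof of Theorem 3]. Our concern is which equilibria are reachable.

**Definition 2 (Open profile)** A profile is *open* for an agent $o$ if it can evolve both to an equilibrium containing $o$ and to an equilibrium not containing $o$. We write $\varepsilon_o$ for the fraction of the $2^n$ profiles that are open for $o$.

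Suppose that in each step the agents are selected independently, with fixed probabilities strictly between 0 and 1. Then the open profiles are those from which both final beliefs of $o$ have positive probability.

**Example 1** Consider majority rule on the undirected cycle $1,2,3,4,5$, with $P=\{1,3\}$. Updating agent 2 gives the equilibrium $\{1,2,3\}$. Updating agents 1 and 3 gives the equilibrium $\emptyset$. So $P$ is open for agents 1, 2 and 3.

On dense networks, open profiles can be rare.

**Proposition 1** *Let $n$ be odd. On the complete network, majority rule is admissible and has no open profile. For $n\ge5$, on the complete network with the edges of one triangle removed, majority rule is admissible and congruent, and $\varepsilon_o\le2/\sqrt n$ for all $o$.*

**Proof:** All agents have an even number of neighbors, so the rule is admissible, and it is clearly congruent. On the complete network, every updating agent joins the leading side. Hence the only reachable equilibrium is that side's consensus.

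In the second network, an agent misses at most two others, so the same argument applies whenever the lead is at least three. The remaining profiles form a fraction $2\binom{n}{(n-1)/2}2^{-n}\le2/\sqrt n$. $\Box$

## 3 Responsive Rules for Belief Evolution

This section shows that the two examples in Proposition 1 are extremal. Up to and including Theorem 7, $N$ is strongly connected and $f_N$ is admissible.

Fix an agent $o$. Let $Y$ be the set of profiles from which every reachable equilibrium contains $o$, and $Z$ the set of those from which none does. The remaining profiles form the set $E$ of open profiles. Put $\varepsilon=\varepsilon_o=|E|/2^n$. We call an agent $a$ *pivotal* at $P$ if $P-a\in Z$ and $P+a\in Y$.

**Lemma 2**

1. *The sets $Y$ and $Z$ are closed under evolution steps. Moreover, $Y$ is closed under supersets, $Z$ is closed under subsets, and $P\in Y$ iff $\overline P\in Z$.*
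2. *A pivotal agent is undecided.*
3. *Let $a$ be pivotal at $P$ and $b\in\Gamma(a)$. If $b\in P$, then $P+a-b\notin Y$. If $b\notin P$, then $P-a+b\notin Z$.*

**Proof:** (1) Closure under steps holds by definition, and the last claim holds by neutrality. Let $P\subseteq Q$ with $P\in Y$, and let some sequence of groups lead $Q$ to an equilibrium $Q^*$. Apply the same sequence to $P$, and then continue to an equilibrium $P^*$. Monotonicity gives $P^*\subseteq Q^*$, so $o\in Q^*$. Thus $Q\in Y$. The claim for $Z$ follows by taking complements.

(2) Otherwise, updating $a$ leads from $P+a$ to $P-a$ or conversely, which contradicts (1).

(3) Let $b\in P$. By (2) and (R), updating $a$ takes $P+a-b$ to $P-a-b$, which lies in $Z$. The other case is symmetric. $\Box$

If nobody were ever pivotal, then $E$ would separate $Y$ from $Z$ in the Boolean cube, and the bound $\Omega(1/\sqrt n)$ would follow from Harper's [1966] isoperimetric theorem. The difficulty is that pivotal agents allow $Y$ and $Z$ to touch, as they do on odd complete networks.

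Our main tool says that moving a belief from one agent to another rarely leads from $Y$ to $Z$, unless open profiles are common. Importantly, the bound does not grow with the distance between the two agents. A *subcube* is the set of profiles obtained by fixing the beliefs of some agents. The other agents are *free*.

**Lemma 3 (Exchange)** *Let $u\ne v$, and let $\mathcal Q$ be a subcube in which all agents on some shortest directed path from $u$ to $v$ are free. Then at most $6|E\cap\mathcal Q|$ profiles $P\in\mathcal Q$ satisfy*
$$u\in P,\qquad v\notin P,\qquad P\in Y,\qquad P-u+v\in Z.$$

**Proof:** Let the path be $u=v_0,\dots,v_r=v$, with $v_{t+1}\in\Gamma(v_t)$. A *pattern* is a profile of $\mathcal Q$ with the belief of $v$ erased, so each pattern has two completions. Let $Y'$ and $Z'$ consist of the patterns with both completions in $Y$ and in $Z$ respectively. Let $E'$ consist of those with at least one completion in $E$. Then $|E'|\le|E\cap\mathcal Q|$.

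For $t<r$, a *$t$-pair* is a pair of patterns $(P-v_t,P)\in Z'\times Y'$. Let $k_t$ be the number of $t$-pairs. By Lemma 2(1), the number of profiles to be counted is $k_0$.

We have $k_{r-1}=0$, since $v_{r-1}$ cannot be undecided for both beliefs of her neighbor $v$. For a $t$-pair $(P-v_t,P)$ with $t\le r-2$, Lemma 2(3) applied to both completions gives

$$
\begin{aligned}
P-v_{t+1}&\in Z'\cup E' &&\text{if } v_{t+1}\in P,\\
P-v_t+v_{t+1}&\in Y'\cup E' &&\text{if } v_{t+1}\notin P.
\end{aligned}\tag{1}
$$

We prove that $\max_t k_t\le6|E'|$. A final segment of a shortest path is a shortest path, so we may assume that the maximum is $k_0$ and that $r\ge2$. The idea is that each 0-pair either leads to a pattern in $E'$ or produces many pairs further along the path.

**Charging.** Take a 0-pair $(P-v_0,P)$, and first suppose that $v_1\in P$. Let $s\ge2$ be the least index below $r$ with $v_s\notin P$, and put $s=r$ if there is none. Consider the patterns
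$$P-v_1,\ \dots,\ P-v_{s-1},\qquad\text{and also}\quad R=P-v_{s-1}+v_s\quad\text{if } s<r.$$
If one of them lies in $E'$, charge the pair to one such pattern $C$.

The pattern $C$ contains $v_0$. If $v_t$ is the first agent of the path missing from $C$, then $P$ is either $C+v_t$ or $C+v_t-v_{t+1}$. So $C$ receives at most two of these charges.

Pairs with $v_1\notin P$ are treated symmetrically, interchanging the two beliefs and the sets $Y'$ and $Z'$. They are charged to patterns not containing $v_0$. In total, at most $2|E'|$ pairs are charged.

**Uncharged pairs.** Suppose that the pair above, with $v_1\in P$, is uncharged. By (1) and induction, $(P-v_t,P)$ is a $t$-pair for every $t<s$. Since $k_{r-1}=0$, we get $s<r$. Then (1) gives $R\in Y'$.

Starting from either completion of $R$, update $v_{s-2},v_{s-3},\dots,v_0$ in turn. Each of these agents $v_t$ is undecided at the corresponding completion of $P$. When her turn comes, the pattern is
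$$\big(P\setminus\{v_{t+1},\dots,v_{s-1}\}\big)+v_s.$$
She has lost the believing neighbor $v_{t+1}$. She has gained none, because the path is shortest and so $v_s\notin\Gamma(v_t)$. By (R), she stops believing. Therefore
$$\big(P\setminus\{v_0,\dots,v_{s-1}\}\big)+v_s\in Y'.$$

Let $\mathcal C$ be the set of patterns that agree with $P$ outside $\{v_0,\dots,v_s\}$. Every pattern of $\mathcal C$ containing $v_s$ lies in $Y'$, and so does $P$. Every other pattern of $\mathcal C$ is contained in some $P-v_t$ with $t<s$, and so lies in $Z'$. Thus $\mathcal C$ contains exactly one 0-pair and exactly $2^s-1$ $s$-pairs. By symmetry, the same counts hold when $v_1\notin P$.

**Counting.** Distinct uncharged pairs with the same $s$ have distinct, hence disjoint, sets $\mathcal C$. So there are at most $k_s/(2^s-1)$ such pairs. Using $k_s\le k_0$ and $2^s-1\ge3\cdot2^{s-2}$, we obtain
$$k_0\le2|E'|+\sum_{s\ge2}\frac{k_0}{2^s-1}\le2|E'|+\frac23k_0.$$
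Hence $k_0\le6|E'|$. $\Box$

In particular, an outcome that ignores the order of updates must also ignore the agents' identities. This answers our first question.

**Theorem 4** *Let $N$ be strongly connected and $f_N$ admissible. The following are equivalent.*

- *(a) Some agent has no open profile.*
- *(b) From every profile, exactly one equilibrium is reachable.*
- *(c) The network is complete, $n$ is odd, and $f_N$ is majority rule.*

**Proof:** Proposition 1 shows that (c) implies (b), and (b) clearly implies (a).

Suppose that $E=\emptyset$. By Lemma 3, membership of $P$ in $Y$ depends only on $|P|$. Also, $Y$ is closed under supersets and contains exactly one of $P$ and $\overline P$. Hence $n=2m+1$ and $Y=\{P\mid |P|>m\}$. So every agent $a$ is pivotal, and thus undecided, whenever exactly $m$ of the others believe.

Suppose that some $l\ne a$ is not a neighbor of $a$. Take $j\in\Gamma(a)$ and such a profile $P$ with $j\in P$ and $l\notin P$. Then $a$ is undecided at both $P$ and $P-j+l$, contrary to (R). So $N$ is complete, and (R) shows that $f_a$ is majority rule. $\Box$

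Theorem 4 alone gives only $\varepsilon\ge2^{-n}$ outside case (c). For the optimal bound, we first show that an agent with a missing connection is seldom pivotal when open profiles are rare. Probabilities refer to a uniformly random profile.

**Lemma 5** *If $\Gamma(b)\ne A\setminus\{b\}$, then*
$$\Pr[b\text{ is pivotal}]\le208\,\varepsilon+e^{-(n-2)/8}.\tag{2}$$

**Proof:** Let $\mathcal P$ be the set of profiles not containing $b$ at which $b$ is pivotal. Let $\tau$ exchange the beliefs of two agents other than $b$. We claim that at most $13|E|$ profiles $P\in\mathcal P$ have $\tau P\notin\mathcal P$.

Indeed, for such a $P$, either $\tau P\notin Z$ or $\tau(P+b)\notin Y$. For at most $|E|$ choices of $P$, one of these two profiles lies in $E$. For every other choice, one of the pairs $\{P,\tau P\}$ and $\{P+b,\tau(P+b)\}$ meets both $Y$ and $Z$, and this pair determines $P$. Lemma 3, applied in both directions, allows at most $12|E|$ such pairs. This proves the claim.

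Choose $j\in\Gamma(b)$ and $l\notin\Gamma(b)+b$. If $j$ and $l$ disagree in $P\in\mathcal P$, then exchanging their beliefs changes exactly one neighbor of $b$. By Lemma 2(2) and (R), the result is outside $\mathcal P$. So $j$ and $l$ disagree in at most $13|E|$ members of $\mathcal P$. Applying the claim to the exchange of $q$ and $j$, we see that each $q\notin\{b,l\}$ disagrees with $l$ in at most $26|E|$ members of $\mathcal P$.

There are $n-2$ such agents $q$. By double counting, at most $104|E|$ members of $\mathcal P$ have a quarter or more of them disagreeing with $l$. By Hoeffding's inequality, at most $2^{n-1}e^{-(n-2)/8}$ profiles not containing $b$ have fewer. Dividing by $2^{n-1}$ gives (2). $\Box$

The following theorem is our main result. By Proposition 1, it is optimal up to the constant.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $N$ be strongly connected and $f_N$ admissible. Suppose that $N$ is not complete, or that $f_N$ is congruent. Then either case (c) of Theorem 4 holds, or*
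$$\varepsilon_o\ge\frac{c}{\sqrt n}\qquad\text{for every agent } o.$$
*For $n\ge100$, one may take $c=1/2000$.*

**Proof:** Assume that case (c) does not hold. We first find an agent $b$ satisfying (2). If $N$ is not complete, Lemma 5 provides one. Otherwise $f_N$ is congruent, so $f_a$ depends only on the belief of $a$ and the number $k$ of her believing neighbors. There are two cases.

- If $n$ is odd, then at $k=(n-1)/2$ neutrality gives $f_a(P-a)=1-f_a(P+a)$. By monotonicity, $a$ is undecided there. Then (R) yields case (c), which we excluded.
- If $n$ is even, an agent undecided at $k$ would, by neutrality, also be undecided at $n-1-k\ne k$. This contradicts (R). So nobody is ever pivotal, and any $b$ will do.

List the agents as $u_1,\dots,u_n=b$ in order of non-increasing directed distance to $b$. Define two functions of a profile,
$$h=\mathbf 1_Y-\mathbf 1_Z,\qquad g=\mathbf 1[b\text{ is pivotal}]+27\cdot\mathbf 1_E.$$
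Let $H_k$ and $G_k$ be their conditional expectations given the beliefs of $u_1,\dots,u_k$. Both sequences are martingales, and $H_0=0$ by Lemma 2(1). We claim that
$$|H_k-H_{k-1}|\le G_{k-1}\qquad(1\le k\le n).\tag{3}$$

Put $u=u_k$, and let $\mathcal Q$ be the subcube fixed by the first $k-1$ beliefs. Let $p_a$ be the fraction of $\mathcal Q$ at which $a$ is pivotal, and let $\eta=|E\cap\mathcal Q|/|\mathcal Q|$. The left side of (3) is half the average of $h(P+u)-h(P-u)$ over $\mathcal Q$. This difference is 2 if $u$ is pivotal, 1 if exactly one of the two profiles is open, and 0 otherwise. Hence
$$|H_k-H_{k-1}|\le p_u+\eta.$$

This gives (3) when $u=b$, so let $u\ne b$. By the choice of the list, all agents on a shortest path from $u$ to $b$ are free in $\mathcal Q$. Take a pair $(P-u,P+u)\in Z\times Y$ in $\mathcal Q$, and exchange the beliefs of $u$ and $b$ in both members. This injective map gives
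$$(P+u-b,\ P+u)\ \text{ if } b\in P,\qquad (P-u,\ P-u+b)\ \text{ if } b\notin P.$$

In each case one member is unchanged. The changed member lies in $E$ for at most $|E\cap\mathcal Q|$ pairs in total. By Lemma 3, it has moved between $Y$ and $Z$ for at most $6|E\cap\mathcal Q|$ pairs in each of the two cases. All other images lie in $Z\times Y$, so $b$ is pivotal there. Each pair accounts for two profiles, so $p_u\le p_b+26\eta$. Since $G_{k-1}=p_b+27\eta$, this proves (3).

Now put $\gamma=G_0$ and
$$H^*=\sum_{k=1}^n(H_k-H_{k-1})\,\mathbf 1[G_{k-1}\le4\gamma].$$
The summands are martingale differences bounded by $4\gamma$, so $\mathbb E[(H^*)^2]\le16\gamma^2n$. By Doob's maximal inequality, with probability at least $3/4$ no $G_k$ exceeds $4\gamma$, and then $H^*=h$. Since $|h|=1$ outside $E$,
$$16\gamma^2n\ge\tfrac34-\varepsilon.$$

We may assume that $\varepsilon\le1/2$. Then (2) gives
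$$\frac1{8\sqrt n}\le\gamma\le235\,\varepsilon+e^{-(n-2)/8}.$$
For $n\ge100$, the last term is below $0.005/\sqrt n$, so $\varepsilon\ge1/(2000\sqrt n)$. For $n<100$, Theorem 4 gives $\varepsilon\ge2^{-n}$, which suffices after decreasing $c$. $\Box$

On sparse undirected networks, the fraction of open profiles does not tend to zero at all.

**Theorem 7** *Let $N$ be connected and undirected, with at most $\Delta$ neighbors per agent and $n>\Delta+1$. If $f_N$ is admissible, then $\varepsilon_o\ge1/(12\Delta^6)$ for every agent $o$.*

**Proof:** Note that $\Delta\ge2$. By greedy coloring, partition $A$ into at most $\Delta^5$ classes such that agents in the same class are at distance at least six. A *move* for a class $S$ performs at most one of the following operations for each $a\in S$:

- flip the belief of $a$, provided that she is not undecided;
- swap the beliefs at the ends of an edge, both within distance two of $a$.

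We claim that no move takes $P\in Y$ to $Q\in Z$. Agents involved in different operations are not adjacent, so we can treat the operations separately.

For a flip of $a$, update $a$ in both profiles. She gets the same belief in both. For a swap that changes the profile, let its ends be $x\in P\setminus Q$ and $y\in Q\setminus P$. If $f_x(P)=0$, update $x$ in $P$. Otherwise, either $f_x(P-x)=1$ or $x$ is undecided at $P$. In both cases $f_x(Q)=1$, and we update $x$ in $Q$. These updates yield profiles $P'\subseteq Q'$ with $P'\in Y$ and $Q'\in Z$, contradicting Lemma 2(1). The reverse of a move is a move, so none leads from $Z$ to $Y$ either.

Next, we flip all of $S$ by a sequence of moves. For each $a\in S$, choose a path $a,j,l$ with $l$ at distance two from $a$. If $a$ is undecided, then her neighbors are not unanimous, by neutrality and (R). So one of them disagrees with $l$. Number her neighbors, and let her *type* be the number of the first such neighbor. If she is not undecided, her type is 0. Types do not depend on the beliefs of agents in $S$.

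First flip the agents of type 0. Then do the following for $i=1,\dots,\Delta$, simultaneously for all $a\in S$ that have an $i$-th neighbor $q$.

1. Exchange the beliefs of $q$ and $l$. This takes one swap if $q=j$, and otherwise the five swaps $qa,\,aj,\,jl,\,aj,\,qa$.
2. Flip $a$ if her type before the exchange was $i$. Exactly one of her neighbors has changed, so she is not undecided.
3. Undo the exchange.

This flips $S$ in at most $11\Delta+1$ moves. Each move is a bijection on profiles, since it either permutes the agents in a fixed way or flips members of $S$ according to beliefs outside $S$.

Treating all classes takes every $P$ to $\overline P$ through $L\le\Delta^5(11\Delta+1)$ bijections. By Lemma 2(1) and the claim, each of these $2^n$ trajectories meets $E$. Hence $2^n\le(L+1)|E|\le12\Delta^6|E|$. $\Box$

Finally, we consider majority rule when some agents have an odd number of neighbors. The next theorem shows that responsiveness cannot be dropped from Theorems 4 and 6.

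**Theorem 8** *Consider majority rule on strongly connected networks in which every agent has at least four neighbors. It is coNP-complete to decide whether every profile has a unique reachable equilibrium. Moreover, this class contains incomplete networks with no open profile, and arbitrarily large networks with $0<\varepsilon_o\le2^{-\Omega(n)}$ for some agent $o$.*

**Proof:** Let $P^+$ be obtained from $P$ by performing changes from 0 to 1 as long as possible. By monotonicity, every profile reachable from $P$ is contained in $P^+$. Subsequent changes from 1 to 0 never remove a member of an equilibrium contained in $P^+$. So the two-phase sequence of Section 2 finds the greatest reachable equilibrium in polynomial time, and its dual finds the least. This gives membership in coNP.

For hardness, let $\Phi$ be a CNF formula in $x_1,\dots,x_m$, without repeated clauses or repeated literals in a clause. Obtain $\Phi^+$ by replacing each $\neg x_i$ with a new variable $x_i'$. The monotone formulas
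$$F_0=\bigvee_i(x_i\wedge x_i'),\qquad F_1=F_0\vee\Phi^+$$
are equivalent iff $\Phi$ is unsatisfiable.

Add two inputs $y$ and $z$. Replace each binary $\wedge$ with $\mathrm{maj}(\cdot,\cdot,y)$ and each binary $\vee$ with $\mathrm{maj}(\cdot,\cdot,z)$. Feed each of the two formulas into an output gate $\mathrm{maj}(\cdot,y,z)$. If $y=z$, the outputs agree. Otherwise they compute $F_0$ and $F_1$, or their duals. So the outputs always agree iff $\Phi$ is unsatisfiable.

We build a network as follows.

- Four agents $c_1,\dots,c_4$ form an undirected cycle.
- Each input becomes a complete group of five agents. Two of them *represent* the input. One member of the group also listens to $c_1$.
- Each gate is represented by two agents, who listen to the six representatives of its arguments.
- Each $c_i$ also listens to the four representatives of the outputs.

This network is strongly connected, and every agent has at least four neighbors.

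A member of the initial majority of a group never changes her belief, since at least three of her at most six votes support it. In an equilibrium, the group is unanimous. Indeed, an ordinary dissenter faces at least three opposing votes out of five. If only the member listening to $c_1$ dissents, she faces at least four out of six.

So in every reachable equilibrium, each input has the value of its group's initial majority. By induction, both representatives of each gate have the correct value, which receives at least four of their seven votes. If the outputs agree, they likewise determine all the $c_i$, and the reachable equilibrium is unique.

Conversely, suppose that the outputs disagree on some input. Start with unanimous groups holding that input, correct gates, and alternating beliefs on the cycle. Updating $c_1,c_3$ and updating $c_2,c_4$ give two equilibria that differ at $c_1$. This completes the reduction.

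An unsatisfiable $\Phi$ gives an incomplete network with no open profile. For $\Phi=x_1\wedge\dots\wedge x_m$, we have $n=O(m)$, and the outputs disagree on exactly two of the $2^{2m+2}$ inputs. The group majorities of a random profile are independent and uniform, so $0<\varepsilon_{c_1}\le2^{-2m-1}$. $\Box$

## 4 Related Work

The framework and the existence of converging sequences are taken from [Zhou, 2013], where order dependence appears as an example. Bredereck and Elkind [2017] treat the update order as a means of manipulating majority dynamics, and study how to compute a favorable order for a given profile. Our question is for how many profiles such manipulation is possible, whichever admissible functions the agents use.

The closest structural result that we know is due to Auletta et al. [2015]. They characterize the undirected networks on which majority voting among neighbors can never overturn the initial majority. For connected networks of odd size, these are exactly the complete ones. Our work differs in three respects. First, we do not prescribe the outcome, and Theorem 4 derives that it must be the initial majority. Second, we allow directed networks and arbitrary admissible functions. Third, their theorem provides one bad profile, while Theorem 6 gives the optimal order of magnitude for the fraction of open profiles.

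Another related line of work is social choice. May [1952] characterized majority voting by anonymity, neutrality and positive responsiveness. The last step of Theorem 4 is his argument, but here anonymity is a consequence of order independence. Theorem 6 is in the spirit of the quantitative Gibbard–Satterthwaite theorems [Friedgut et al., 2008; Isaksson et al., 2012], which bound from below the fraction of profiles that a voter can manipulate. Open profiles are also analogous to the bivalent configurations of Fischer et al. [1985], although no agent fails in our setting.

Several of our tools are standard. These include martingale proofs of isoperimetric bounds, the canonical path counting in Theorem 7, and the use of two extra variables to simulate constants in majority circuits. The new ingredient is Lemma 3, whose constant depends on neither the path length nor the subcube.

## 5 Conclusion

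In this paper, we studied how often the order of updates determines the result of belief evolution. For strongly connected networks, our findings are as follows.

- Among neutral, local, monotonic and responsive functions, only majority rule on an odd complete network is order independent.
- For such functions on incomplete networks, an $\Omega(1/\sqrt n)$ fraction of the profiles is open for each agent, and this rate is optimal. With congruence, the bound holds on every network except the odd complete ones. For non-congruent functions on complete networks, we proved only the characterization.
- For such functions on undirected networks with at most $\Delta<n-1$ neighbors per agent, the fraction is at least $1/(12\Delta^6)$. We do not know whether $\Omega(1/\sqrt\Delta)$ holds.
- For majority rule with odd numbers of neighbors allowed, open profiles can be exponentially rare, and deciding that there are none is coNP-complete.

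## References

[Auletta et al., 2015] V. Auletta, I. Caragiannis, D. Ferraioli, C. Galdi and G. Persiano. Minority becomes majority in social networks. In *WINE*, 2015. arXiv:1402.4050.

[Bredereck and Elkind, 2017] R. Bredereck and E. Elkind. Manipulating opinion diffusion in social networks. In *IJCAI*, pages 894–900, 2017.

[Fischer et al., 1985] M. J. Fischer, N. A. Lynch and M. S. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32(2):374–382, 1985.

[Friedgut et al., 2008] E. Friedgut, G. Kalai and N. Nisan. Elections can be manipulated often. In *FOCS*, 2008.

[Harper, 1966] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1(3):385–393, 1966.

[Isaksson et al., 2012] M. Isaksson, G. Kindler and E. Mossel. The geometry of manipulation: a quantitative proof of the Gibbard–Satterthwaite theorem. *Combinatorica*, 32(2):221–250, 2012.

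[May, 1952] K. O. May. A set of independent necessary and sufficient conditions for simple majority decision. *Econometrica*, 20(4):680–684, 1952.

[Zhou, 2013] Y. Zhou. Majority rule for belief evolution in social networks. arXiv:1309.0659, 2013.
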